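# A CHARACTERISTIC EQUATION FOR THE CONVERGENCE RATES OF NEWTON'S METHOD AT SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a smooth map have a root at which its derivative is a singular Fredholm operator of index zero. We construct a polynomial equation satisfied by every linear rate of Newton's method, together with its direction of approach. A nondegenerate solution that passes a spectral test yields linear convergence from an open set. For polynomial systems, the nondegenerate solutions that strictly fail the test are attained only from a null set. This extends the rate theorems of Decker, Keller and Kelley. It also shows that every rate $\lambda\ne\frac12$ with $0<|\lambda|<1$ occurs on an open set at some fourfold root in the plane.

At a generic root with one-dimensional null space and multiplicity $\mu\ge4$, no such rate occurs. If $\mu=2^L$, then from an open dense set of directions the error is asymptotically multiplied by $1-1/\mu$ once in $L$ steps. For odd $\mu$ and an open range of coefficients, a similar pattern holds on an open set, with $L$ the least positive integer such that $2^L\equiv\pm1\pmod\mu$. For the remaining $\mu$, every Newton sequence converging to the root with error ratios bounded away from zero is sublinear.

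## 1. Introduction.

Let $F$ be a $C^\infty$ map between real Banach spaces, defined near a root which we place at the origin. When $F'(0)$ is invertible, the Newton iterates

$$x_{k+1}=\mathcal N(x_k)\equiv x_k-F'(x_k)^{-1}F(x_k)\tag{1.1}$$

converge quadratically from every small $x_0$. We assume instead that $F'(0)$ is Fredholm of index zero, with null space $N\neq\{0\}$, and we fix a closed complement $X$ of $N$. A sequence of nonzero iterates has *rate* $\lambda$ if

$$x_{k+1}=\lambda x_k+o(\|x_k\|),\qquad 0<|\lambda|<1.\tag{1.2}$$

It has *direction* $\varphi$ if the lines $\mathbb Rx_k$ tend to $\mathbb R\varphi$.

The study of such roots goes back to Rall [11] and Reddien [12]. Decker, Keller and Kelley [3], extending [2] and [13], obtained rates $1-1/m$, with $m$ an integer, under inequalities between the orders of the four blocks of $F'(x)$. Griewank [5] found starlike domains of convergence at regular singularities in finite dimensions. His first order theory has since been extended to perturbed Newton methods [7] and to semismooth derivatives [4], [9]. Other recent work, such as [1] and [8], modifies the iteration; we consider only (1.1).

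Less is known at irregular singularities. Griewank and Osborne [6] analyzed the simplest ones and found, depending on the coefficients, convergence with a ratio near $\frac23$, divergence, or chaotic behavior. We owe to them the idea of rescaling the $X$-component and studying a limiting rational map, and we claim no novelty for the triple roots that appear below as special cases.

The difficulty is that the $X$-component of an iterate, although small, acts on the next $N$-component through an inverse that is large. The hypotheses of [3] make this effect negligible. Here we compute it to all orders.

In §2 we eliminate the $X$-component in favor of earlier $N$-components. This variant of the Lyapunov–Schmidt reduction leads to the characteristic equation. In §3 we construct regions in which $F'(x)$ is invertible, and coordinates in which the Newton step is smooth up to the root. The main result, Theorem 4.1, is proved in §4. It places no restriction on $\dim N$ or on the orders of the blocks of $F'(x)$. It leaves undecided the degenerate solutions of the characteristic equation and the borderline cases of the spectral test.

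In §5 we deduce the convergence and asymptotic rates of [3, §§5–6] under weaker hypotheses, allow the equations to vanish to different orders, and sharpen the estimate of the $X$-component. In §6 we take $\dim N=1$ and a generic second derivative. For multiplicity at least four no rate (1.2) is then possible, and we obtain the three arithmetic cases described in the abstract. Examples, including roots with a prescribed rate, are given in §7.

## 2. Newton iterates near singular points.

Composing $F$ on the left with an isomorphism does not change (1.1). We may therefore assume that $F$ maps into its domain space $E=N\oplus X$ and that $F'(0)$ is the projection onto $X$ along $N$. Writing $x=y+u$ with $y\in N$ and $u\in X$, we have

$$F(x)=u-h(x)+g(x),\tag{2.1}$$

where $h$ takes values in $X$, $g$ takes values in $N$, and both are $O(\|x\|^2)$. For any map $f$ put $\hat f(x',x)=f(x)+f'(x)(x'-x)$. Then (1.1) gives

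$$u_{k+1}=\hat h(x_{k+1},x_k),\qquad \hat g(x_{k+1},x_k)=0.\tag{2.2}$$

Let $\eta_0,\eta_1,\dots$ be variables in $N$, and let $S$ be the substitution $\eta_i\mapsto\eta_{i+1}$. Using the Taylor series of $\hat h$ and $\hat g$, define formal series $U=\sum_{j\ge2}U_j$ and $G=\sum_{j\ge2}G_j$, with $U_j,G_j$ homogeneous of degree $j$, by

$$U=\hat h(\eta_0+U,\ \eta_1+SU),\qquad G=\hat g(\eta_0+U,\ \eta_1+SU).\tag{2.3}$$

Since $\hat h$ and $\hat g$ have no constant or linear terms, the terms of degree $j$ on the right involve only the $U_i$ with $i<j$. Thus (2.3) determines $U$ and $G$ recursively. By induction, $U_j$ and $G_j$ depend only on $\eta_0,\dots,\eta_{j-1}$ and are affine in $\eta_0$. When all the $\eta_i$ are equal, $G$ is the Taylor series of the usual bifurcation function.

Let $U^{[j]}$ and $G^{[j]}$ be the sums of the terms of degree at most $j$. Suppose that $j\ge2$, that the $\eta_i$ are $O(\rho)$, and that

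$$x'=\eta_0+U^{[j-1]}(\eta_0,\dots,\eta_{j-2})+O(\rho^j),\qquad x=\eta_1+U^{[j-1]}(\eta_1,\dots,\eta_{j-1})+O(\rho^j).$$

The derivatives of $\hat h$ and $\hat g$ are $O(\rho)$ at such points, so Taylor's theorem and (2.3) give

$$\begin{aligned}\hat h(x',x)&=U^{[j]}(\eta_0,\dots,\eta_{j-1})+O(\rho^{j+1}),\\ \hat g(x',x)&=G^{[j]}(\eta_0,\dots,\eta_{j-1})+O(\rho^{j+1}).\end{aligned}\tag{2.4}$$

**LEMMA 2.5.** *Fix $j\ge1$. If $x_0,\dots,x_j$ are consecutive Newton iterates of norm at most $\rho$, then as $\rho\to0$*

$$u_j=U^{[j]}(y_j,\dots,y_1)+O(\rho^{j+1}),\qquad G^{[j]}(y_j,\dots,y_1)=O(\rho^{j+1}).$$

*Proof.* For $j=1$ the claim is $u_1=O(\rho^2)$, which follows from (2.2). For $j\ge2$, apply the case $j-1$ to $x_1,\dots,x_j$ and to $x_0,\dots,x_{j-1}$. This shows that (2.4) holds with $x'=x_j$, $x=x_{j-1}$ and $\eta_i=y_{j-i}$. Now use (2.2). □

Suppose that $h(y)=h_q(y)+O(\|y\|^{q+1})$ on $N$, with $h_q$ a homogeneous polynomial of degree $q\ge2$. Then the recursion gives

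$$U_j=0\quad(j<q),\qquad U_q=\hat h_q(\eta_0,\eta_1).\tag{2.6}$$

Let $n=\dim N$. Fix a basis $\ell_1,\dots,\ell_n$ of $N^*$ and integers $m_i\ge2$ such that $\ell_iG$ has no terms of degree less than $m_i$. Any such choice is allowed, although only the exact orders can produce nondegenerate pairs below. Put

$$m=\max_i m_i,\qquad P_i=\ell_iG_{m_i},\qquad P=(P_1,\dots,P_n):N^m\to\mathbb R^n.$$

A pair $(\lambda,\varphi)$ with $0<|\lambda|<1$ and $0\ne\varphi\in N$ is *characteristic* if it solves the *characteristic equation*

$$P(\lambda\varphi,\varphi,\lambda^{-1}\varphi,\dots,\lambda^{2-m}\varphi)=0.\tag{2.7}$$

Let $A_j:N\to\mathbb R^n$ be the derivative of $P$ with respect to $\eta_j$ at this point. The pair is *nondegenerate* if $A_0$ is invertible. Its *multipliers* are then the roots $\zeta$, counted with multiplicity, of

$$\det\big(\zeta^{m-1}A_0+\zeta^{m-2}A_1+\dots+A_{m-1}\big)=0.\tag{2.8}$$

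By Euler's identity, $\lambda$ is one of them.

Choose $\omega\in N^*$ with $\omega(\varphi)=1$. A nondegenerate pair is *stable* if, for some $\kappa\ge0$, it lies on a smooth $\kappa$-dimensional manifold $\mathcal C$ of characteristic pairs $(\lambda',\varphi')$ with $\omega(\varphi')=1$, and all but $\kappa+1$ of its multipliers satisfy $|\zeta|<|\lambda|$. For $\kappa=0$ this says only that $\lambda$ is a simple, strictly dominant root of (2.8). A nondegenerate pair is *unstable* if some multiplier satisfies $|\zeta|>|\lambda|$.

## 3. Regions of invertibility and the Newton step.

Fix a nondegenerate pair $(\lambda,\varphi)$ and put $z^*=(\varphi,\lambda^{-1}\varphi,\dots,\lambda^{1-m}\varphi)\in N^m$. For $z=(z_1,\dots,z_m)$ near $z^*$, the affine equation $P(\eta,z_1,\dots,z_{m-1})=0$ has a unique solution $\eta=Y(z)$. The map

$$R(z)=(Y(z),z_1,\dots,z_{m-1})\tag{3.1}$$

is homogeneous of degree one, and $R(z^*)=\lambda z^*$.

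Write $V=U^{[m]}$ and $Z=\{z\in N^m:\omega(z_1)=1\}$. Consider a point $x=y+u$ with $\omega(y)\neq0$, together with a *history* $y'\in N^{m-1}$. We define their *state* $(t,z,e)\in\mathbb R\times Z\times X$ by

$$t=\omega(y),\qquad tz=(y,y'),\qquad u=V(tz)+t^me.\tag{3.2}$$

This correspondence is a diffeomorphism onto $\{t\ne0\}$. Hence the region

$$W(\rho,\theta)=\{tz_1+V(tz)+t^me:\ 0<|t|<\rho,\ z\in Z,\ \|z-z^*\|<\theta,\ \|e\|<\theta\}\tag{3.3}$$

is open in $E$. It has the origin in its closure.

**LEMMA 3.4.** *There is a smooth map $T$, defined near $\sigma^*=(0,z^*,0)$ and fixing that point, with the following properties.*

(i) *If the state $\sigma$ of $(x;y'_1,\dots,y'_{m-1})$ is near $\sigma^*$, then $F'(x)$ is invertible and $T\sigma$ is the state of $(\mathcal N(x);y,y'_1,\dots,y'_{m-2})$.*

(ii) *The first component of $T$ is $t\Lambda(t,z,e)$ with $\Lambda$ smooth, and*

$$\Lambda(0,z,e)=\omega(Y(z)),\qquad T(0,z,e)=\big(0,\ R(z)/\omega(Y(z)),\ 0\big).$$

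(iii) *$T'(\sigma^*)$ has finite rank. Its nonzero eigenvalues are $\lambda$ and the numbers $\zeta/\lambda$, where $\zeta$ runs through the nonzero multipliers with one copy of $\lambda$ removed.*

*Proof.* Let $x=tz_1+V(tz)+t^me$. We seek the next iterate in the form

$$x^+=t\eta+V(t\eta,tz_1,\dots,tz_{m-1})+t^m\varepsilon,\qquad(\eta,\varepsilon)\in N\times X.$$

Apply (2.4) with $j=m$. A smooth function that is $O(t^l)$ is $t^l$ times a smooth function, so

$$\begin{aligned}t^{-m_i}\ell_i\hat g(x^+,x)&=P_i(\eta,z_1,\dots,z_{m-1})+t\alpha_i,\\ t^{-m}\big(u^+-\hat h(x^+,x)\big)&=\varepsilon+t\beta,\end{aligned}\tag{3.5}$$

with $\alpha_i,\beta$ smooth in $(t,z,e,\eta,\varepsilon)$. For $t=0$ the right sides vanish at $(\eta,\varepsilon)=(Y(z),0)$. At $\sigma^*$ their derivative in $(\eta,\varepsilon)$ is $\operatorname{diag}(A_0,I)$. The implicit function theorem gives a smooth zero $(\eta,\varepsilon)(t,z,e)$, at which this derivative remains invertible.

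For $t\ne0$ the map $(\eta,\varepsilon)\mapsto x^+$ is an affine isomorphism, because $V$ is affine in its first argument. The left sides of (3.5) are the rescaled components of $F(x)+F'(x)(x^+-x)$. Therefore $F'(x)$ is invertible and $x^+=\mathcal N(x)$. Parts (i) and (ii) follow with

$$\Lambda=\omega(\eta),\qquad T=\big(t\Lambda,\ \Lambda^{-1}(\eta,z_1,\dots,z_{m-1}),\ \Lambda^{-m}\varepsilon\big).$$

By (ii), $T'(\sigma^*)$ annihilates the $e$-directions and is block triangular. Its diagonal blocks are $\lambda$, the derivative of $R/\omega(Y)$ on $Z$, and $0$. The middle block is the map induced by $\lambda^{-1}R'(z^*)$ on $N^m/\mathbb Rz^*$. Now $R'(z^*)z^*=\lambda z^*$, and $R'(z^*)$ is a block companion matrix whose characteristic polynomial is a constant times $\zeta^n$ times the determinant in (2.8). This proves (iii). □

For a Newton sequence and $k\ge m-1$, let $\sigma_k$ denote the state of $(x_k;y_{k-1},\dots,y_{k-m+1})$ whenever $t_k=\omega(y_k)\ne0$. By Lemma 2.5 with $j=m$, its last component satisfies

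$$e_k=O(t_k)\quad\text{if }x_{k-m},\dots,x_k\text{ are all }O(t_k).\tag{3.6}$$

## 4. Convergence rates.

We can now state the main result.

**THEOREM 4.1.** *Let $F$ be smooth, with $F(0)=0$ and $F'(0)$ a singular Fredholm operator of index zero.*

(i) *If a Newton sequence has rate $\lambda$, then $x_k/\|x_k\|$ has cluster points, and $(\lambda,\varphi)$ is characteristic for each cluster point $\varphi$.*

(ii) *Let $(\lambda,\varphi)$ be stable, with manifold $\mathcal C$. For $\rho,\theta$ sufficiently small and every $x_0\in W(\rho,\theta)$, all Newton iterates are defined and*

$$\lim_{k\to\infty}\lambda'^{-k}x_k=\varphi_\infty,\tag{4.2}$$

*where $(\lambda',\varphi')\in\mathcal C$ and $\varphi_\infty$ is a nonzero multiple of $\varphi'$. If $\kappa=0$, then $(\lambda',\varphi')=(\lambda,\varphi)$. With $q$ and $h_q$ as in (2.6),*

$$\lim_{k\to\infty}\lambda'^{-qk}u_{k+1}=(1-q+q\lambda')\,h_q(\varphi_\infty).\tag{4.3}$$

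(iii) *Let $E$ be finite dimensional and $F$ polynomial. The set of all $x_0\in E$ whose Newton sequence has rate $\lambda$ and direction $\varphi$, for some unstable pair $(\lambda,\varphi)$, has Lebesgue measure zero.*

*Proof.* (i) By (1.2), $x_{k+j}=\lambda^jx_k+o(\|x_k\|)$ for each fixed integer $j$. Lemma 2.5 with $j=1$ gives $u_k=O(\|x_k\|^2)$. Since $N$ is finite dimensional, cluster points exist and lie in $N$. The same lemma with $j=m$ gives

$$P_i(y_{k+1},\dots,y_{k+2-m})=O(\|x_k\|^{m_i+1}).$$

Dividing by $\|x_k\|^{m_i}$ and passing to the limit along a subsequence yields (2.7).

(ii) By Lemma 3.4(ii), the points $(0,(\varphi',\dots,\lambda'^{1-m}\varphi'),0)$, with $(\lambda',\varphi')\in\mathcal C$ near $(\lambda,\varphi)$, form a $\kappa$-dimensional manifold $M$ of fixed points of $T$. Thus $T'(\sigma^*)$ is the identity on the tangent space of $M$. By Lemma 3.4(iii) and stability, this tangent space has a closed invariant complement $E_s$ on which the spectral radius is less than one. Choose an equivalent norm on $E_s$ in which $T'(\sigma^*)$ is a contraction.

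Use local coordinates $(\xi,\xi_s)\mapsto\chi(\xi)+\xi_s$, where $\chi$ parametrizes $M$ and $\xi_s\in E_s$. In them $T(\xi,0)=(\xi,0)$. By the mean value theorem there are $C>0$ and $\vartheta<1$ such that, near $\sigma^*$, the image $(\xi^+,\xi_s^+)$ satisfies

$$\|\xi^+-\xi\|\le C\|\xi_s\|,\qquad\|\xi_s^+\|\le\vartheta\|\xi_s\|.$$

Summing a geometric series, we see that every orbit starting close enough to $\sigma^*$ stays near $\sigma^*$ and converges geometrically to a point of $M$.

Give $x_0\in W(\rho,\theta)$ the history supplied by (3.3). By Lemma 3.4(i), the $T$-orbit of its state describes the Newton sequence, which is therefore well defined. Let $(\lambda',\varphi')$ correspond to the limit of the orbit. Then $t_{k+1}/t_k=\Lambda$ tends geometrically to $\lambda'$, so $\lambda'^{-k}t_k$ has a nonzero limit. Also $x_k/t_k\to\varphi'$, and (4.2) follows. Lemma 2.5 and (2.6) give $u_{k+1}=\hat h_q(y_{k+1},y_k)+O(\|x_k\|^{q+1})$, and Euler's identity gives (4.3).

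(iii) Fix an unstable pair. We first apply the usual cone argument to $T$. Split the state space into the spectral subspaces of $T'(\sigma^*)$ for eigenvalues of modulus greater than one and at most one. The first is nontrivial. In suitable norms, $T'(\sigma^*)$ stretches the first component by at least $\vartheta_2$ and the second by at most $\vartheta_1$, where $1<\vartheta_1<\vartheta_2$.

Let $\mathcal O$ be a sufficiently small open ball about $\sigma^*$. If the difference of two points of $\mathcal O$ has first component at least as long as its second, the same is true of their images, and the first component grows by a fixed factor greater than one. Two distinct such points cannot both have orbits remaining in $\mathcal O$. Hence the set $\Gamma$ of points whose forward $T$-orbit stays in $\mathcal O$ is a Lipschitz graph over a subset of the second subspace. In particular $\Gamma$ is null.

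For $K\ge m-1$, let $B_K$ be the Borel set of $x_0$ whose Newton sequence is infinite and satisfies $\sigma_k\in\mathcal O$ for all $k\ge K$. We claim that $B_K$ is null. This needs an argument, since $\mathcal N'$ may be singular everywhere.

Assume $B_K\ne\emptyset$. Each iterate $\mathcal N^j$ is then a rational map, and its derivative attains its maximal rank off a proper algebraic subset. These maximal ranks do not increase with $j$, so they equal some $r$ for all $j\ge J$, where we take $J\ge1$. It suffices to show that $B_K$ is null near each $\bar x\in B_K$ at which $(\mathcal N^{K+J})'$ has rank $r$.

By the chain rule, $(\mathcal N^J)'$ has its maximal rank $r$ at $\mathcal N^K(\bar x)$. By the constant rank theorem, $\mathcal N^J$ maps a small neighborhood $\Omega$ of this point submersively onto an $r$-dimensional submanifold $\Sigma$. Choose $\Omega$, and a neighborhood $\mathcal H$ of the history $(\bar y_{K-1},\dots,\bar y_{K-m+1})$, so small that the states of $\Omega\times\mathcal H$ and their first $J+m$ images under $T$ lie in $\mathcal O$.

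Let $x\in\Omega$ satisfy $\mathcal N^J(x)\in B_{m-1}$. A history is forgotten after $m-1$ steps, so the state of $(x;y')$ belongs to $\Gamma$ for every $y'\in\mathcal H$. By Fubini's theorem these $x$ form a null set. Hence $B_{m-1}\cap\Sigma$ is null in $\Sigma$ (empty, if $r=0$). Near $\bar x$, the map $\mathcal N^{K+J}$ is a submersion into $\Sigma$ which carries $B_K$ into $B_{m-1}$. The claim follows.

Finally, suppose a Newton sequence has a rate and direction close to $(\lambda,\mathbb R\varphi)$. By (3.6), $\sigma_k\in\mathcal O$ for large $k$, so $x_0\in\bigcup_KB_K$. Countably many such neighborhoods cover all unstable pairs. □

## 5. The case of rate $1-1/m$.

We now give conditions for stability that can be read directly from (2.1). A Taylor term has *type* $(j,l)$ if it has degree $j$ in $u$ and degree $l$ in $y$.

**THEOREM 5.1.** *Let $\ell_1,\dots,\ell_n$ be a basis of $N^*$, let $q\ge2$ and $m_i\ge2$ be integers, let $m=\max m_i$, and let $w$ be real with $1\le w<q$. Let $f_i$ be the Taylor term of degree $m_i$ of $\ell_ig|_N$, and put $f=(f_1,\dots,f_n)$. Assume that:*

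(a) *$h(y)=O(\|y\|^q)$ on $N$;*

(b) *every nonzero Taylor term of $\ell_ig$ has a type with $jw+l\ge m_i$;*

(c) *for some $\varphi\in N$, $f'(\varphi)$ is invertible and $f_i(\varphi)=0$ whenever $m_i<m$.*

*Then for $\rho,\theta$ sufficiently small, and every*

$$x_0=t\psi+u,\qquad 0<|t|\le\rho,\quad\psi\in N,\quad\|\psi-\varphi\|\le\theta,\quad u\in X,\quad\|u\|\le\theta|t|^w,\tag{5.2}$$

*the Newton iterates are defined and satisfy (4.2) and (4.3) with $\lambda'=1-1/m$ and some nonzero $\varphi_\infty\in N$.*

*Proof.* Put $\lambda=1-1/m$. By (2.6), a term of $\ell_ig$ of type $(j,l)$ with $j\ge1$ contributes to $\ell_iG$ only in degrees at least $jq+l>m_i$. Hence the $m_i$ are admissible in §2, and

$$P_i=\hat f_i(\eta_0,\eta_1)=f_i'(\eta_1)\eta_0-(m_i-1)f_i(\eta_1).$$

Equation (2.7) for $(\lambda,\psi)$ becomes $(1-m_i/m)f_i(\psi)=0$.

Let $\kappa+1$ be the number of indices with $m_i=m$. The functionals $f_i'(\varphi)$ with $m_i<m$ are independent and annihilate $\varphi$. So the solutions $\psi$ near $\varphi$ with $\omega(\psi)=1$ form a $\kappa$-dimensional manifold, and we take for $\mathcal C$ the corresponding pairs $(\lambda,\psi)$. Euler's identity gives

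$$A_0=f'(\varphi),\qquad A_1=-\operatorname{diag}\Big(\frac{m_i-1}{m}\Big)f'(\varphi),\qquad A_j=0\quad(j\ge2).$$

The nonzero multipliers are the numbers $(m_i-1)/m$. Exactly $\kappa+1$ of them equal $\lambda$ and the others are smaller, so $(\lambda,\varphi)$ is stable.

It remains to show that the iterates from (5.2) enter the region of Theorem 4.1(ii). In the variables $x=t\psi+|t|^wv$, Newton's method for $F$ is Newton's method for

$$F_t(\psi,v)=\Big(\big(t^{-m_i}\ell_ig(x)\big)_i,\ \ v-|t|^{-w}h(x)\Big).$$

Every Taylor term of $h$ has $jw+l\ge\min(q,w+1)>w$. Let $\psi_0$ be a nonzero multiple of $\varphi$, and let $(t,\psi,v)\to(0,\psi_0,0)$. Expanding to order $\max(m,q)$ and using (b), we find

$$F_t\to(f(\psi_0),0),\qquad F_t'=\begin{pmatrix}f'(\psi_0)&O(1)\\0&I\end{pmatrix}+o(1).$$

Thus $F_t'$ has a uniformly bounded inverse. By (c), $f'(\psi_0)\psi_0=mf(\psi_0)$, so the next iterate tends to $(\lambda\psi_0,0)$.

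Apply this $m$ times. As $\rho,\theta\to0$, the points $x_1,\dots,x_m$ exist and $x_j/t\to\lambda^j\varphi$ for $0\le j\le m$. By (3.6), $\sigma_m\to\sigma^*$, and Theorem 4.1(ii) applies to $x_m$. □

To compare this with [3], note that in the convergence theorems of that paper $d+1$, $\bar d+1$ and $\bar b+1$ are the orders of $g$, $g|_N$ and $h|_N$. Take

$$m_i=\bar d+1,\qquad q=\bar b+1,\qquad w=1+\bar d-d.$$

Condition (b) holds, since $jw+l\ge(w-1)+(d+1)=\bar d+1$ when $j\ge1$. Condition (c) is the invertibility assumed in [3]. The inequality $w<q$ reads $\bar d<\bar b+d$, and it holds in each of Theorems 5.1, 5.9, 5.21, 6.1 and 6.20 of [3]. When (c) holds for all $\varphi\ne0$, a finite cover of the unit sphere of $N$ gives convergence from the whole region $0<\|x\|\le\rho$, $\|u\|\le\theta\|y\|^w$ used there.

We thus recover the convergence and asymptotic rates of all five theorems. The exponents given in [3] for the $X$-component are at most $\bar b+1$, while (4.3) always attains $\bar b+1$ and supplies the constant. Unequal orders $m_i$ are not covered in [3]. In that case the invertibility of $f'(\varphi)$ is a form of Tret'yakov's $p$-regularity condition; see [10].

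## 6. Generic roots of higher multiplicity.

Now let $N=\mathbb R\varphi$. In this section we write $x=y\varphi+u$ and regard $y$ and $g$ as scalars. With $r=u-h(x)$, the pair $(y,r)$ is a system of local coordinates, and we write $g=\gamma(y,r)$. The root has *multiplicity* $\mu$ if

$$\gamma(y,0)=cy^\mu+O(y^{\mu+1}),\qquad c\ne0.$$

We assume $3\le\mu<\infty$. The quadratic part of $\gamma$ is then $y\,a(r)+b(r)$, with $a$ linear and $b$ quadratic. Let $H$ be the quadratic part of $h$. For $v\in X$ with $a(v)\neq0$ put

$$\Phi(v)=-H\Big(\frac{b(v)}{a(v)}\varphi-v\Big),\qquad\text{and set}\quad v_1=-H(\varphi),\quad v_{j+1}=\Phi(v_j).\tag{6.1}$$

The map $\Phi$ is homogeneous of degree two. Our genericity assumption is

$$a(v_j)\ne0\quad\text{for all }j\ge1\text{ with }2^j\le\mu.\tag{6.2}$$

After denominators are cleared, (6.2) says that finitely many polynomials in $(a,b,H)$ do not vanish. It holds when $b=a^2$ and $H(x)=y^2v$ with $a(v)=1$, for then every $v_j=-v$. So if $X\ne\{0\}$, it holds for an open dense set of $(a,b,H)$. Every triple occurs with every $\mu$ and $c$, as we see by taking $h=H$ and $\gamma=cy^\mu+y\,a(r)+b(r)$.

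We first compute the Newton step $s$, whose $N$-component we denote by $\delta\varphi$. It satisfies $r'(x)s=-r$ and $\gamma-\gamma_rr+\gamma_y\delta=0$. Near the root, $F'(x)$ is therefore invertible exactly when $\gamma_y\ne0$, and Taylor's theorem gives

$$\delta=\frac{b(r)-cy^\mu+O(\|x\|\|r\|^2+|y|^{\mu+1})}{a(r)+c\mu y^{\mu-1}+O(\|x\|\|r\|+|y|^\mu)}.\tag{6.3}$$

Moreover $s=(I-h'(x))^{-1}(\delta\varphi-r)$ and $r^+=-[h(x+s)-h(x)-h'(x)s]$. Hence, for small $s$,

$$y^+=y+\delta,\qquad r^+=-H(\delta\varphi-r)+O\big((\|x\|+\|s\|)\|s\|^2\big).\tag{6.4}$$

**LEMMA 6.5.** *Fix $C>0$ and an integer $\nu$ with $2\le\nu\le\mu-1$. Let $r=y^\nu v$ with $\|v\|\le C$ and $y\ne0$ small. In each case below the Newton step is defined and the estimates are uniform in $v$.*

(i) *If $\nu\le\mu-2$ and $|a(v)|\ge1/C$, then $y^+=y(1+O(y))$ and*

$$r^+=\begin{cases}(y^+)^{2\nu}\big(\Phi(v)+O(y)\big),&2\nu<\mu,\\ O(|y^+|^\mu),&2\nu=\mu,\\ (y^+)^{2\mu-2\nu}\big(c^2a(v)^{-2}v_1+O(y)\big),&2\nu>\mu.\end{cases}$$

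(ii) *If $\nu=\mu-1$, and $D=\mu-1+a(v)/c$ satisfies $|D|,|D+1|\ge1/C$, then*

$$y^+=y\Big(\frac D{D+1}+O(y)\Big),\qquad r^+=(y^+)^2\big(D^{-2}v_1+O(y)\big).$$

*Proof.* Here $x=O(y)$. In case (i) the denominator of (6.3) is $y^\nu(a(v)+O(y))$. According as $2\nu$ is less than, equal to or greater than $\mu$, we get

$$\delta=y^\nu\Big(\frac{b(v)}{a(v)}+O(y)\Big),\qquad\delta=O(y^\nu),\qquad\delta=y^{\mu-\nu}\Big(-\frac c{a(v)}+O(y)\Big).$$

In all three cases $\delta=O(y^2)$, and in the last $r=O(y\delta)$. In case (ii), $b(r)=O(y^{\mu+1})$ since $\mu\ge3$. So $\delta=-y\big((D+1)^{-1}+O(y)\big)$, and again $r=O(y\delta)$. Substitution in (6.4) completes the proof. □

We call the steps in (i) *idle*. A Newton sequence has *period $L$ and factor $\lambda$* if it converges to $0$, and $\|x_{k+1}\|/\|x_k\|$ tends to $\lambda$ along one residue class modulo $L$ and to $1$ along the others.

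**THEOREM 6.6.** *Let $\dim N=1$, let the multiplicity $\mu\ge3$ be finite, and assume (6.2).*

(i) *Let $\mu=2^L$. There is an open dense cone $\mathcal K\subset E$, of full measure if $\dim E<\infty$, with the following property. For $\xi\in\mathcal K$ and $t>0$ sufficiently small, locally uniformly in $\xi$, the Newton sequence from $t\xi$ has period $L$ and factor $1-1/\mu$.*

(ii) *Let $\mu$ be odd. Let $L\ge1$ be least with $2^L\equiv\pm1\pmod\mu$, and choose the sign of $p=\pm2^L$ so that $p\equiv-1\pmod\mu$. There is $K_0\ne0$, depending only on $\mu,a,b,H$, such that the following holds with $K=K_0c^{-(p+1)/\mu}$. If a real number $\tau$ satisfies*

$$(\mu-1)\tau+K\tau^{p+1}=1,\qquad|(\mu-1)\tau-1|<2^{-L},\tag{6.7}$$

*then the Newton sequences from an open set with $0$ in its closure have period $L$ and factor $1/(1+\tau)$. Such a $\tau$ exists whenever $|K|$ is sufficiently small.*

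(iii) *Let $\mu$ be even and not a power of two. Every Newton sequence that converges to $0$ with $\inf_k\|x_{k+1}\|/\|x_k\|>0$ satisfies $\|x_k\|^{1/k}\to1$.*

*Proof.* Whenever $r=O(y^2)$ we have $u=O(y^2)$, so error ratios may be computed from $|y|$.

(i) Let $\mathcal V$ be the open cone of those $v$ with $a(\Phi^j(v))\ne0$ for $0\le j\le L-2$. By (6.2) it contains $v_1$ and $v_2$. Suppose $r=y^2v$, with $v$ near a point of $\mathcal V$ and $y\neq0$ small. Lemma 6.5(i) gives $L-1$ idle steps, with exponents $2,4,\dots,\mu/2$, after which $r=O(y^\mu)$. Lemma 6.5(ii) then applies with $D=\mu-1+O(y)$. In the coordinates $(y,r/y^2)$, these $L$ steps are

$$(y,v)\mapsto\big(y(1-1/\mu+O(y)),\ v^*+O(y)\big),\qquad v^*=(\mu-1)^{-2}v_1\in\mathcal V.$$

A small neighborhood of $(0,v^*)$ is thus entered and is mapped into itself every $L$ steps. This gives the stated period and factor.

Now let $\mathcal K$ consist of the vectors $\xi=\eta\varphi+v$ with $a(v)\ne0$, $\eta'\equiv\eta+b(v)/a(v)\ne0$ and $\Phi(v)\in\mathcal V$. This set is defined by the nonvanishing of finitely many polynomials, and it is nonempty because we may take $v=v_1$. It is therefore open and dense, and of full measure in finite dimensions. For $x_0=t\xi$, (6.3) and (6.4) give

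$$y_1=t(\eta'+O(t)),\qquad r_1=y_1^2\big(\eta'^{-2}\Phi(v)+O(t)\big),$$

and the preceding paragraph applies to $x_1$.

For (ii) and (iii) we follow the exponent through a run of idle steps. Put $\nu_1=p_1=2$, and let $\Theta_1$ be the identity. As long as $\nu_j\notin\{\mu/2,\mu-1\}$, define

$$(\nu_{j+1},p_{j+1},\Theta_{j+1})=\begin{cases}(2\nu_j,\ 2p_j,\ \Phi\circ\Theta_j),&2\nu_j<\mu,\\ (2\mu-2\nu_j,\ -2p_j,\ c^2(a\circ\Theta_j)^{-2}v_1),&2\nu_j>\mu.\end{cases}$$

By induction, $\nu_j$ is even, $2\le\nu_j<\mu$, $p_j=\pm2^j$, and $p_j\equiv\nu_j\pmod{2\mu}$. The same induction gives, for $\tau\ne0$,

$$\Theta_j(\tau^2v_1)=C_j\,c^{(\nu_j-p_j)/\mu}\,\tau^{p_j}\,v_{i(j)},\qquad 2^{i(j)}\le\nu_j,\tag{6.8}$$

where $C_j>0$ depends only on $j,\mu,a,b,H$. Here $i(j+1)=i(j)+1$ in the first case and $i(j+1)=1$ in the second.

By (6.2), $a$ does not vanish at the vectors (6.8), so the maps $\Theta_j$ are smooth near $\tau^2v_1$. Suppose $r=y^2v$ with $v$ near $\tau^2v_1$ and $y$ small. By Lemma 6.5(i), the next $j-1$ steps are idle and lead to a point $(\tilde y,\tilde r)$ with

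$$\tilde y=y(1+O(y)),\qquad\tilde r=\tilde y^{\,\nu_j}\big(\Theta_j(v)+O(y)\big).\tag{6.9}$$

For fixed $j$, this is uniform for $\tau$ in compact subsets of $\mathbb R\setminus\{0\}$.

(ii) As $\mu$ is odd, $\nu_j\ne\mu/2$. As $\nu_j$ is even and lies strictly between $0$ and $\mu$, we have $\nu_j=\mu-1$ exactly when $2^j\equiv\pm1\pmod\mu$. So the recursion stops at $j=L$, and $p_L=p$. Put

$$D(v)=\mu-1+a(\Theta_L(v))/c,\qquad\Theta(v)=D(v)^{-2}v_1,\qquad K_0=C_L\,a(v_{i(L)}).$$

By (6.8), $D(s^2v_1)=\mu-1+Ks^p$ for real $s\ne0$.

Let $\tau$ satisfy (6.7). Then $\tau>0$, and $v^*=\tau^2v_1$ satisfies $D(v^*)=1/\tau$ and $\Theta(v^*)=v^*$. By (6.9) and Lemma 6.5(ii), $L$ Newton steps act near $(0,v^*)$ as

$$(y,v)\mapsto\Big(y\Big(\frac{D(v)}{D(v)+1}+O(y)\Big),\ \Theta(v)+O(y)\Big).$$

The range of $\Theta'(v^*)$ lies in $\mathbb Rv_1$. Its only possible nonzero eigenvalue is therefore the derivative of $s\mapsto(\mu-1+Ks^p)^{-1}$ at the fixed point $\tau$, namely

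$$-pK\tau^{p+1}=p\big((\mu-1)\tau-1\big).$$

This has modulus less than one, so $\Theta$ is a contraction near $v^*$ in an equivalent norm. For small $\theta$, and then small $\rho$, the set $0<|y|<\rho$, $\|v-v^*\|<\theta$ is invariant under the $L$-step map. On it $y\to0$ geometrically and $v\to v^*$. The factor is $D(v^*)/(D(v^*)+1)=1/(1+\tau)$. For small $|K|$, the implicit function theorem gives a solution of (6.7) near $1/(\mu-1)$.

(iii) Here $\nu_j\ne\mu-1$ by parity. Also $\nu_j\ne\mu/2$, since otherwise $\mu$ would divide $2^{j+1}$. So the recursion never stops, and (6.9) is available for every $j$.

Lemma 2.5 and the lower bound on the ratios give $u_k=O(\|x_k\|^2)$. Hence $u_k$ and $r_k$ are $O(y_k^2)$, and $|y_{k+1}/y_k|$ is bounded away from zero for large $k$. Fix $\varepsilon\in(0,1)$, and call $k$ *active* if $|y_{k+1}|\le(1-\varepsilon)|y_k|$. For large active $k$, the number $\tau=y_k/y_{k+1}-1$ lies in a fixed compact subset of $\mathbb R\setminus\{0\}$, and (6.4) gives

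$$r_{k+1}=y_{k+1}^2\big(\tau^2v_1+O(y_{k+1})\big).$$

By (6.9), for each $j$, every sufficiently late active step is followed by $j-1$ idle steps, none of which is active. The active indices therefore have density zero, and $\liminf|y_k|^{1/k}\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary and $y_k\to0$, the result follows. □

For every $\mu\ge4$, the last argument and Lemma 6.5(i) with $\nu=2$ show that a late active step is followed by an idle one. Under (6.2), then, no Newton sequence has a rate (1.2), and none of the convergence theorems of [3] can apply.

Part (i) is a counterpart, for multiplicities $4,8,16,\dots$, of Griewank's theorem [5] for double roots. Part (ii) makes no claim when (6.7) has no solution. Part (iii) does not assert that convergent sequences exist, and its lower bound on the ratios excludes exceptional fast sequences of the kind found by Yamagishi [14] at double roots.

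## 7. Examples.

Unless otherwise stated, $E=\mathbb R^2$, $r=u-y^2$ and $F=(r,\gamma(y,r))$. Then $U=\eta_0^2-(\eta_0-\eta_1)^2$, and

$$G=\gamma-r\gamma_r+(\eta_0-\eta_1)\gamma_y,\quad\text{evaluated at }(y,r)=\big(\eta_1,-(\eta_1-\eta_2)^2\big).\tag{7.1}$$

We take $\varphi=1$ and write $\tau=1/\lambda-1$.

*Example 1 (Theorem 5.1).* Let $F=(u-y^2,\ y^5+u^2y^2+u^3)$. In the notation of [3] we have $p=1$, $c=2$ and $d=3$, so no convergence theorem of that paper applies. Theorem 5.1 applies with $m=5$, $q=2$ and $w=\frac53$. For small $\theta$, small $y_0\ne0$ and $|u_0|\le\theta|y_0|^{5/3}$, it gives $y_{k+1}/y_k\to\frac45$ and $u_{k+1}/y_k^2\to\frac35$.

For unequal orders, take $E=N=\mathbb R^2$ and

$$F(\xi)=\big(\xi_1\xi_2+O(\|\xi\|^3),\ \xi_1^3+\xi_2^3+O(\|\xi\|^4)\big).$$

The operator $F''(0)(\psi,\cdot)$ is singular for every $\psi$. Theorem 5.1 nevertheless gives the rate $\frac23$ from all small points of a cone about $\varphi=(1,0)$.

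*Example 2 (sharpness of $w<q$).* Let $\gamma=y^3+\alpha yr$, a problem of the kind studied in [6]. By (7.1), the characteristic equation is $2\tau-\alpha\tau^3=1$. At a solution $A_0=1/(1-\lambda)$, and the multipliers are $\lambda$ and $4-6\lambda$. So the pair is stable exactly when $\frac47<\lambda<\frac45$.

For $\alpha\ne0,1$, conditions (a)–(c) of Theorem 5.1 hold with $m=3$ and $w=q=2$. But $\lambda=\frac23$ is not characteristic, so by Theorem 4.1(i) no Newton sequence has that rate. Thus $w<q$ cannot be weakened to $w\le q$.

*Example 3 (Theorem 4.1; a prescribed rate).* Given $\lambda\ne\frac12$ with $0<|\lambda|<1$, let

$$\gamma=y^4+\alpha y^2r+\beta r^2,\qquad\alpha=\frac{3\tau-1}{\tau^3},\qquad\beta=\frac{3\tau-1}{\tau^4(1+\tau)}.$$

The root has multiplicity four. With $\Delta=\eta_1-\eta_2$, (7.1) gives

$$P=\eta_1^4-\beta\Delta^4+(4\eta_1^3-2\alpha\eta_1\Delta^2)(\eta_0-\eta_1).$$

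At the point in (2.7) we have $\Delta=-\tau$ and $\eta_0-\eta_1=-\tau/(1+\tau)$. Hence

$$P=0,\qquad A_0=\frac{2(1-\tau)}\tau\ne0,\qquad A_2=\frac{4\alpha\tau^2}{1+\tau}-4\beta\tau^3=0,\qquad A_3=0.$$

The multipliers are $\lambda,0,0$, so Newton's method has rate $\lambda$ on an open set with the root in its closure. For instance, $(\alpha,\beta)=(\frac58,\frac5{48})$ gives the rate $\frac13$, which is faster than at a scalar double root. The choice $(\frac{10}{27},\frac5{81})$ gives the rate $-\frac12$.

*Example 4 (Theorem 6.6).* Let $\gamma=cy^\mu+yr+r^2$. Newton's method is exactly

$$y^+=y+\delta,\qquad r^+=-\delta^2,\qquad\delta=\frac{r^2-cy^\mu}{r+c\mu y^{\mu-1}}.$$

Every $v_j$ equals $-1$, so (6.2) holds for all $\mu$, and $K=-c^{-(p+1)/\mu}$ for odd $\mu$. Table 1 lists the successive orders of $r$ in $y$ given by Lemma 6.5, and the resulting periods. The entries for odd $\mu$ assume that (6.7) has a solution.

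TABLE 1.

| $\mu$ | orders of $r$ | period |
|---|---|---|
| 3 | 2 | 1 |
| 4 | 2, ≥4 | 2 |
| 5 | 2, 4 | 2 |
| 6 | 2, 4, 4, 4, … | none |
| 7 | 2, 4, 6 | 3 |
| 8 | 2, 4, ≥8 | 3 |
| 9 | 2, 4, 8 | 3 |
| 10 | 2, 4, 8, 4, 8, … | none |
| 11 | 2, 4, 8, 6, 10 | 5 |
| 12 | 2, 4, 8, 8, 8, … | none |
| 13 | 2, 4, 8, 10, 6, 12 | 6 |
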